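# Verifiable Inference in Graphical Models below the Treewidth Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Karimi, Kaski, and Koivisto gave noninteractive proofs for inference in graphical models that are fast to verify when a small cutset lowers the treewidth. We give proofs that need no cutset. Consider a model with $n$ variables of at most $D$ states and a given elimination ordering of width $w$, so that variable elimination handles tables of size $N=D^{w+1}$. For nonnegative factors, our proofs are verified in time $N^{1-\Omega(1/\log n)}$ plus the input size, up to polynomial factors. A verified proof yields exact MAP values, exact samples, and, with high probability, any requested marginal to relative error $N^{-1/4}$. For arbitrary integer factors we certify exact marginals, saving a factor $2^{w/\mathrm{polylog}\,n}$, again up to polynomial factors, provided the ordering has height at most $w\cdot\mathrm{polylog}\,n$. Preparing either proof takes expected time $N^{1+\gamma}$ times a polynomial, for any fixed $\gamma>0$. Unlike in the cutset scheme, preparation does not correct errors.

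## Introduction

**Graphical Models and Inference.** Variable elimination solves the inference problem by computing a sequence of tables (Dechter 1999). If the variables have at most $D$ states and the elimination ordering has width $w$, each table has up to
$$N=D^{w+1}$$
entries. A client who delegates this work would like to receive one message, a *proof*, that can be checked in much less time than it takes to write down one table.

**Proofs from Cutsets.** Karimi, Kaski, and Koivisto (2020) obtained such proofs from conditioning. Let $G$ be a factor graph with $m$ factors and total size $\|G\|$, and suppose that removing $k$ variables leaves width $w'$. Their main theorem solves the inference problem with $\tilde O(D^{k+1}m)$ evaluations of a proof polynomial, each costing $\tilde O(D^{w'+1}m+D^k+\|G\|k)$ operations. One random evaluation checks the result. On a complete graph this is about the square root of the cost of inference.

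The gain depends on the cutset. Take any tree with at least $t$ nodes, place a clique of $t$ variables at each node, and join corresponding variables of adjacent nodes. Eliminating the cliques from the leaves upward has width $t$. A cutset of fewer than $t$ variables misses some clique, so the evaluation bound above is at least $D^t$ for every choice of cutset. Factorial hidden Markov models with coupled chains have this form.

**Our Contribution: Proofs without a Cutset.** We show that verification can beat the table size on every graph.

Let $G$ have $n\ge2$ variables and integer entries of at most $b$ bits; rational entries are handled by scaling. For an assignment $v$ to the query variables, let $g(v)$ be the sum, over all assignments to the other variables, of the product of the factors. Let $g_{\max}(v)$ be the corresponding maximum, the MAP value. We count bit operations on a random-access machine, take logarithms in base two, and let $O^*(\cdot)$ hide a factor polynomial in $n,m,D,b$.

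In both theorems, the randomized verifier always accepts the proof that the prover prepares. Call a string *valid* if the stated retrieval guarantees hold for it. Every invalid string, however it was produced, is rejected with probability at least $2/3$.

**Theorem 1.** *For every $\gamma>0$ there is a $c>0$ with the following property. Given a factor graph $G$ with nonnegative entries and an elimination ordering of width $w$, a proof of length $O^*(N^{1-c/\log n})$ can be prepared in expected time $O^*(N^{1+\gamma})$ and verified in time*
$$O^*\big(N^{1-c/\log n}+\|G\|\big).$$
*From a valid proof, for any $v$, the verifier retrieves*

1. *the exact value $g_{\max}(v)$ and a maximizing assignment, in time $O^*(N^\gamma)$;*
2. *if $g(v)>0$, an exact sample from the model conditioned on $v$, in expected time $O^*(N^\gamma)$;*
3. *for any $0<\eta<1$, a number that is within a factor $1\pm\eta$ of $g(v)$ with probability at least $0.99$, in expected time $O^*(N^\gamma/\eta^2)$.*

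For small $\gamma$ and $c$, the accuracy $\eta=N^{-1/4}$ fits within the verification time. Item 1 also decides whether $g(v)=0$. In particular, unsatisfiable 3-CNF formulas with an ordering of width $w$ have Merlin–Arthur refutations that are checked in time $2^{w-\Omega(w/\log n)}\mathrm{poly}(n)$.

Our second theorem certifies every digit of $g(v)$ and allows negative entries. Its saving depends on the *height* $h$ of the ordering, that is, the largest number of variables on a path from a root to a leaf of the elimination forest.

**Theorem 2.** *For every $\gamma>0$ there is a $c>0$ with the following property. Given a factor graph $G$ with integer entries and an elimination ordering of width $w$ and height $h$, put*
$$\rho=2+\frac{h}{w+1}+\log n,\qquad N'=N\cdot2^{-cw/(\rho\log\rho)^2}.$$
*A proof of length $O^*(N')$ can be prepared in time $O^*(N^{1+\gamma})$ and verified in time $O^*(N'+\|G\|)$. From a valid proof, the verifier retrieves any value $g(v)$ exactly in time $O^*(N^\gamma)$.*

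Consider the example above with binary variables, pairwise factors, $\mathrm{poly}(t)$-bit entries, and a tree of $\Theta(t)$ nodes. The cutset bound is at least $2^t$. For nonnegative factors, Theorem 1 gives $2^{t-\Omega(t/\log t)}$. If the tree is balanced, Theorem 2 gives $2^{t-\Omega(t/(\log t\log\log t)^2)}$ for exact inference.

The results have three limitations. We do not certify all digits of $g(v)$ faster than variable elimination when the ordering is deep. Our prover runs variable elimination, so it lacks the communication-free parallelism and the error correction of the cutset scheme. Finally, the cutset scheme remains faster when a small cutset lowers the width substantially; the verifier can then use it instead.

Both theorems follow one plan. The prover sends a *digest*, much shorter than one table, from which any entry of any intermediate table can be decoded quickly. An algebraic proof then shows that all decoded entries are consistent with one another. The main new ingredient is the digest for Theorem 1. It rests on the fact that a nonnegative matrix can be made sparse, while nearly preserving its product with a given vector, by storing a small fraction of that vector and of the product.

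**Related Work.** The cutset scheme builds on the proof polynomials of Williams (2016) and Björklund and Kaski (2016). Williams and Xi (2026) give noninteractive proofs for general small-space computations. Their verification bound is at least the square of the space used, so it gives no saving for variable elimination.

The recent subexponential algorithms for weighted counting (see Gaspers 2026) have an exponent that grows with the total size of the scopes, and so do not help on long graphs of moderate width. The hypothesis that 3-SAT requires time $(2-o(1))^{\mathrm{pathwidth}}$ remains open (Lampis and Vasilakis 2026). We know of no earlier noninteractive proof system with a superpolynomial saving over $N$ on general graphs of width $w$ and size polynomial in $w$.

We borrow several ideas. Our sampling of landmarks follows Thorup and Zwick (2005), and our recursion is a form of tree contraction (Miller and Reif 1985). Larsen and Williams (2017) exploit the absence of cancellation in data structures for Boolean matrix–vector products. A recursion of logarithmic depth gives a saving of the same shape in *space*, though not in time, for short paths in directed graphs (Barnes et al. 1998).

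Lemma 4 below is a variant of the crossing lemma behind the refutation of the Exponential Time Hypothesis, which Gaspers (2026) presents and attributes to a preprint by Anthropic. We prove our variant with the interpolation method of Alman and Williams (2017).

Lemma 5 follows a principle of Williams and Xi (2026): the prover supplies the expensive parts of an encoded computation, and the verifier recomputes the cheap ones. Its use of checksums goes back to Reingold, Rothblum, and Rothblum (2016). The theorem of Williams and Xi multiplies the input length by a small power of the running time, which would cancel our saving. We therefore give a separate construction, using techniques of Umans (2008) and Dvir and Edelman (2019).

## Factor Graphs and Inference

This section rewrites variable elimination as a tree of tables over a common index set and introduces digests.

**Factor Graphs.** A factor graph has variables $X_1,\dots,X_n$, factors $f_1,\dots,f_m$ given as tables with $\|G\|$ entries in total, and a set $B$ of query variables. Each variable occurs in some factor. We pad all domains to $[D]=\{0,\dots,D-1\}$, where $D\ge2$, and let factors vanish on the added states. The inference problem concerns
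$$g(v)=\sum_y\prod_{k=1}^m f_k(v,y),$$
where $y$ ranges over the assignments to the variables outside $B$. We abbreviate $U=nmDb$.

**Elimination Orderings.** Two variables are adjacent if they share a factor. An elimination ordering removes the variables outside $B$ one at a time, each time making the remaining neighbors pairwise adjacent. The *bag* of a variable consists of the variable and these neighbors. Its *parent* is the first of these neighbors to be eliminated, if there is one. We also count $B$ as a bag, the *root bag*. The width $w$ is the largest bag size minus one, so $w<n$ and $\|G\|\le mN$.

Give the variables of $B$ distinct colors, and color the others greedily in reverse order. This uses $w+1$ colors and gives distinct colors within each bag. A function of the variables in a bag is therefore a table on
$$\Omega=[D]^{w+1},\qquad|\Omega|=N,$$
where each variable reads the coordinate of its color.

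**The Tree of Tables.** Assign each factor to the bag of its first eliminated variable, or to the root bag if it has none. Variable elimination then evaluates a tree with $L\le3n+1$ nodes, each holding a table $\varphi_u$ on $\Omega$.

- Each bag has a *leaf*, which holds the product of its assigned factors. One entry is computable in time $O^*(1)$.
- Binary *product nodes* multiply in the tables received from other bags, entry by entry.
- Each bag other than the root bag ends in a *sum node* $u$. If $z$ is its child and $i$ is the color of the eliminated variable, then $\varphi_u(x)=\sum_{a\in[D]}\varphi_z(x[i:=a])$. This table is passed to the parent's bag, or to the root bag if there is no parent.

The table at the root lists $g$. For nonnegative factors, replacing sums by maxima gives $g_{\max}$. All entries have absolute value at most $2^{bm}D^n$, and all tables can be computed in time $O^*(N)$. A path from the root contains at most $h$ sum nodes.

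Write $|u|$ for the number of nodes in the subtree at $u$. The *heavy path* from $u$ moves repeatedly to a largest child until it reaches a leaf. The other children are *light*. A path from the root enters at most $\log L\le3\log n$ light children.

**Digests and Local Tests.** A *decoder* is a deterministic procedure with random access to $G$, the tree, and a string called the *digest*. Given an internal node $u$ and a point $x\in\Omega$, it returns an integer $\tilde\varphi_u(x)$. It returns $0$ if it meets malformed data or exceeds a fixed time limit. Thus every string, honest or not, defines tables $\tilde\varphi_u$. At leaves we set $\tilde\varphi_u=\varphi_u$.

Let $F_u$ be the result of applying the operation at $u$ to the decoded tables of its children. We use two tests, each required for all internal $u$ and all $x$:
$$\tilde\varphi_u(x)=F_u(x),\tag{1}$$
$$\frac{F_u(x)}{1+\kappa}\le\tilde\varphi_u(x)\le(1+\kappa)F_u(x),\qquad\kappa=\frac1{2L}.\tag{2}$$

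## A Digest for Nonnegative Factors

Throughout this section the factors are nonnegative, and $T$ is an integer with $T\ge U^C$ for a sufficiently large absolute constant $C$. Put $r=T^5$ and $\delta=T^{-1/3}$. Then $r\ge D$, $\delta\le1/(16L^2)$, and $T^{1/3}\ge3\ln(8N)$.

**Sparse Affine Maps.** A *map* $A=(a,M)$ consists of a vector $a$ and a square matrix $M$, both indexed by $\Omega$ and with nonnegative integer entries. It acts by $A\varphi=a+M\varphi$. It is *$r$-sparse* if each row and each column of $M$ has at most $r$ nonzero entries. A *query* at $x$ returns $a(x)$ and the nonzero entries of row $x$ and column $x$.

The composition of two $r$-sparse maps is $(a_1+M_1a_2,\,M_1M_2)$. It is $r^2$-sparse, and a query to it takes $O(r)$ queries to the two maps. The following lemma restores the original sparsity.

**Lemma 3.** *Let $A=(a,M)$ be $r^2$-sparse, let $\varphi$ be a nonnegative integer table, and put $\psi=A\varphi$. There is an $r$-sparse map $A'=(a',M')$, with $M'$ obtained by deleting entries of $M$, such that*
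$$(1-\delta)\psi\le A'\varphi\le(1+\delta)\psi.$$
*Given a dictionary of $O(N/T)$ entries of $\varphi$ and $\psi$, a query to $A'$ takes $O(r^4)$ queries to $A$ and $r^{O(1)}$ further operations.*

*Proof.* Let $\Omega_+=\{x:\psi(x)>0\}$, and put $p(x,y)=M(x,y)/\psi(x)$ for $x\in\Omega_+$. Call $(x,y)$ *dominant* if $p(x,y)\varphi(y)>T^{-2}$. Since $\sum_yp(x,y)\varphi(y)\le1$, each row has at most $T^2$ dominant pairs. We must locate these pairs without knowing $\varphi$.

Make each $x\in\Omega_+$ a *landmark* independently with probability $T^{-3}$. Let $\mu(y)$ be the maximum of $p(x,y)$ over the landmarks $x$, or $0$ if there are none. Call $(x,y)$ *exposed* if $p(x,y)>\mu(y)$. When column $y$ is sorted by decreasing $p$, its exposed pairs precede the first landmark, so their expected number is at most $T^3$. By Markov's inequality, with probability at least $1/2$ there are at most $4N/T^3$ landmarks and at most $4NT^3$ exposed pairs. Fix such a choice.

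Let $\Omega_0$ be the set of rows with more than $T^4$ exposed pairs, so that $|\Omega_0|\le4N/T$. In each row $x\notin\Omega_0$, *select* the $T^4$ nonzero entries with the largest ratios $M(x,y)/\mu(y)$, or all nonzero entries if there are fewer. Here division by zero gives $+\infty$, and ties are broken by index. For $x\in\Omega_+\setminus\Omega_0$, the exposed entries are exactly the nonzero entries whose ratio exceeds $\psi(x)$. Hence all of them are selected.

Let $Y_0$ be the set of columns that form a dominant pair with some landmark or contain more than $T^5$ selected entries. Then $|Y_0|\le4N/T+N/T$.

Suppose that $x\in\Omega_+\setminus\Omega_0$, that $y\notin Y_0$, and that $(x,y)$ is not selected. The pair is not exposed, and no landmark is dominant in column $y$. Therefore $p(x,y)\varphi(y)\le\mu(y)\varphi(y)\le T^{-2}$, that is,
$$M(x,y)\varphi(y)\le\psi(x)/T^2.\tag{3}$$

Let $Y_1$ contain each column independently with probability $1/T$. Let $M'$ keep the selected entries outside the columns $Y_0$; this matrix is $r$-sparse. Put $a'(x)=\psi(x)$ for $x\in\Omega_0$, and otherwise put
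$$a'(x)=a(x)+\sum_{y\in Y_0}M(x,y)\varphi(y)+T\sum_{\substack{y\in Y_1\setminus Y_0\\(x,y)\text{ not selected}}}M(x,y)\varphi(y).\tag{4}$$

If $x\in\Omega_0$ or $\psi(x)=0$, then $(A'\varphi)(x)=\psi(x)$. In any other row, $(A'\varphi)(x)$ has expectation $\psi(x)$. By (3), its random part is a sum of independent terms in $[0,\psi(x)/T]$ with total mean at most $\psi(x)$. Bernstein's inequality bounds the probability of a deviation above $\delta\psi(x)$ by $2e^{-\delta^2T/3}\le1/(4N)$. So with probability at least $1/2$, all rows are accurate and $|Y_1|\le4N/T$.

The dictionary stores $\psi$ on the landmarks and on $\Omega_0$, and $\varphi$ on $Y_0\cup Y_1$, with flags for membership in these sets. One query to $A$ gives column $y$, and hence $\mu(y)$. Thus $1+r^2$ queries give $a'(x)$ and row $x$ of $M'$. To obtain column $y$ of $M'$, we compute the rows of $M'$ at the at most $r^2$ nonzero positions of column $y$ of $M$. ∎

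**The Case of Maximization.** Now let maps act by $(A\varphi)(x)=\max\{a(x),\max_yM(x,y)\varphi(y)\}$, and compose them accordingly. Lemma 3 then holds with $A'\varphi=A\varphi$ exactly, with a slightly different dictionary of the same size.

To see this, number the columns $0,\dots,N-1$ and break ties by putting $\varphi^*(y)=\varphi(y)(E+y)$, where $E=N\max_{x,y}M(x,y)\varphi(y)$. Let $\psi^*(x)=\max_yM(x,y)\varphi^*(y)$. If $\psi^*(x)>0$, this maximum is attained by a unique $y$, which also maximizes $M(x,y)\varphi(y)$. Call only this pair dominant.

Choose the landmarks, $\Omega_0$, the selection, and $Y_0$ as before, with $\psi^*$ in place of $\psi$, and store $\psi^*$ on the landmarks. If $(x,y)$ is dominant and $y\notin Y_0$, then $\mu(y)\varphi^*(y)<1=p(x,y)\varphi^*(y)$. So the pair is exposed, and it is selected unless $x\in\Omega_0$.

Put $a'(x)=(A\varphi)(x)$ on $\Omega_0$, and $a'(x)=\max\{a(x),\max_{y\in Y_0}M(x,y)\varphi(y)\}$ elsewhere. Then every row retains its largest term.

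**Contracting the Tree.** Say that a table approximates another *with error $k$* if they agree entrywise within a factor $e^{\pm2\delta k}$. Applying a map does not increase the error, and Lemma 3 adds at most one to it.

By induction on $|u|$ we construct a table $\tilde\varphi_u$ that approximates $\varphi_u$ with error $|u|$. For a part of the heavy path of $u$ that runs from $p$ down to $q$, define its *weight* as $|p|-|q|$. We build an $r$-sparse map $A_{pq}$ such that $A_{pq}\varphi_q$ approximates $\varphi_p$ with error $|p|-|q|-1$.

- For a single edge below a sum node, take the summation matrix. It is $D$-sparse and exact.
- For a single edge below a product node with light child $z$, take the diagonal matrix with diagonal $\tilde\varphi_z$. The weight is $|z|+1$ and the error is $|z|$.
- For a longer part, choose an edge such that the parts above and below it each have at most half the weight. Construct the maps for these at most three pieces recursively. Compose them two at a time, and after each composition apply Lemma 3 with the true table at the lower end. Joining weights $s_1$ and $s_2$ gives error $(s_1-1)+(s_2-1)+1$, as required.

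Finally, put $\tilde\varphi_u=A_{uq}\varphi_q$, where $q$ is the leaf that ends the heavy path. The digest consists of all the dictionaries, stored as sorted arrays.

**The Cost of the Digest.** Each node $u$ accounts for at most $L$ applications of Lemma 3. Sparsification only deletes matrix entries, and $a\le A\varphi$ always holds, so all numbers have $O(bm+n\log D)$ bits. The digest therefore has length $O^*(N/T)$. The prover builds it from the true tables and explicit sparse matrices in expected time $O^*(NT^{O(1)})$, repeating each random choice until it succeeds.

Consider a chain of nested calls made by the decoder. The weight never increases along it. Each call halves the weight, or goes to a single edge, or passes from a single edge into a light child. The chain thus has length $O(\log L)$. Each call makes $T^{O(1)}$ further calls, so decoding takes time
$$T^{O(\log n)}.\tag{5}$$

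Both $\tilde\varphi_u$ and $F_u$ approximate $\varphi_u$ with error $L$. They therefore agree within a factor $e^{4\delta L}\le1+\kappa$, and this digest passes test (2). For maximization the same construction has no error and passes test (1).

## A Digest for Shallow Orderings

We now allow negative entries. For a set $S$ of coordinates, an *$S$-fiber* of a table is its restriction to the points that agree with a given point outside $S$. Summing over a coordinate in $S$ can be done within an $S$-fiber, so the only difficulty is to change $S$.

**Lemma 4.** *Let $S$ and $S'$ be disjoint sets of $\lambda$ coordinates, let $0<\varepsilon\le1/4$, and let $\varphi$ be an integer table. There is a list of at most $2e^{-2\varepsilon^2\lambda}N$ rational numbers such that any $S$-fiber of $\varphi$ can be computed, with $D^{O(\lambda)}$ operations, from this list and at most*
$$R=\big(eD/(2\varepsilon)\big)^{2\varepsilon\lambda}$$
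*$S'$-fibers. The numbers are longer than the entries of $\varphi$ by $\mathrm{poly}(\lambda)$ bits.*

*Proof.* Fix the coordinates outside $S\cup S'$. The table becomes a matrix $\Psi(x,y)$ with $x,y\in[D]^\lambda$, whose rows are $S'$-fibers and whose columns are $S$-fibers. Let $\sigma_i$ be the operator that exchanges $x_i$ and $y_i$. Then $\sigma=\sigma_1\cdots\sigma_\lambda$ is transposition, and we want a row of $\sigma\Psi$.

The operators $\sigma_i$ have a common eigenbasis. It consists of the $\lambda$-fold tensor products of the vectors $e_a\otimes e_a$ and $e_a\otimes e_{a'}\pm e_{a'}\otimes e_a$ for $a<a'$. On a basis vector with $j$ antisymmetric factors, $\sigma$ acts as $(-1)^j$, and $\Pi=\sum_i(1-\sigma_i)/2$ acts as $j$.

For a uniformly random basis vector, $j$ is binomial with $\lambda$ trials. By Hoeffding's inequality, it lies within $\varepsilon\lambda$ of its mean with probability at least $1-2e^{-2\varepsilon^2\lambda}$. Let $P$ be a polynomial of degree at most $2\varepsilon\lambda$ with $P(j)=(-1)^j$ for all integers $j$ in this window. Then $(\sigma-P(\Pi))\Psi$ involves only basis vectors outside the window. We store its coefficients in this basis. By Newton's interpolation formula, they have the claimed length.

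The operator $P(\Pi)$ is a linear combination of products of at most $2\varepsilon\lambda$ of the $\sigma_i$. Hence row $x$ of $P(\Pi)\Psi$ depends only on the rows of $\Psi$ within Hamming distance $2\varepsilon\lambda$ of $x$, and there are at most $R$ of these. Adding the stored part gives row $x$ of $\sigma\Psi$. All operators involved have dimension $D^{2\lambda}$ and can be computed explicitly. ∎

**The Decoder.** Fix a small constant $\alpha\le1/4$, and put
$$\lambda=\lfloor\alpha(w+1)\rfloor,\qquad\varepsilon=\frac{\alpha}{\rho\log\rho}.$$
We may assume $\lambda\ge1$, since otherwise $N=O^*(1)$.

Partition the tree into maximal heavy paths. Cut each path from the top into *segments*, closing a segment at its $\lambda$th sum node. Give each segment a *direction*: a set of $\lambda$ coordinates that contains the colors of its sum nodes. A path from the root changes segments at most $h/\lambda+\log L$ times.

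The decoder computes a fiber of $\varphi_u$, in the direction of the segment of $u$, from the corresponding fibers of the children. If a child lies in another segment, the decoder applies Lemma 4 twice, through a third direction disjoint from both. Such a direction exists because $3\lambda\le w+1$. The digest consists of the lists for these at most $2L$ applications.

**The Cost of the Digest.** The digest has length
$$O^*\big(Ne^{-2\varepsilon^2\lambda}\big)=O^*\big(N\cdot2^{-\Omega(\alpha^3w/(\rho\log\rho)^2)}\big),\tag{6}$$
and it is built in time $O^*(N^{1+O(\alpha)})$.

During one decoding, each node is visited at most $R^{2(h/\lambda+\log L)}$ times. The logarithm of this number is
$$4\varepsilon(h+\lambda\log L)\log\frac{eD}{2\varepsilon}\le12\,\varepsilon\rho\,(w+1)\log\frac{eD}{2\varepsilon}=O\Big(\alpha\log\frac1\alpha\Big)\log N.$$
So decoding takes time $O^*(N^{O(\alpha\log(1/\alpha))})$. The decoded tables are exact and pass test (1).

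## Proof Polynomials for the Local Tests

A digest must pass about $LN$ tests, and the verifier cannot afford to run them all. This section shows how to certify them together.

A *lookup circuit* over a bit string $\tau$ consists of NAND gates and lookup gates. A lookup gate returns the bit of $\tau$ whose address is spelled by its inputs. Below, $\tilde O(\cdot)$ hides factors polylogarithmic in $K$. We use the standard near-linear algorithms for univariate polynomials (von zur Gathen and Gerhard 2013).

**Lemma 5.** *For every $\gamma>0$ there is a $\theta_0>0$ with the following property. Consider a lookup circuit with $\log K$ input bits, $Q\le K^{\theta_0}$ wires, and $|\tau|\le K^2$. The claim that it outputs $0$ on all $K$ inputs has a proof of length $O(K^{1-\theta_0})$. The proof is prepared in time $O(K^{1+\gamma})+\tilde O(|\tau|)$ and verified in time $O(K^{1-\theta_0})+\tilde O(|\tau|)$. The prepared proof of a true claim is always accepted, and any proof of a false claim is rejected with probability at least $3/8$.*

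The rest of this section proves the lemma. We use a constant $t$ and a power of two $q=2^\nu$, both fixed at the end.

**Gates as Polynomials.** Let $d\ge2$ be the least power of two with $d^t\ge|\tau|$. Let $\Delta$ be the least power of two that is at least $td$, and let $s$ be the least power of two above $t^2d$. We work in a field $\mathbb F$ of characteristic two and size $(q\Delta)^{O(1)}$. It contains $\mathbb F_s$ and is large enough for the sets chosen below.

Split an address into $t$ digits of $\log d$ bits. Map each digit $\mathbb F_2$-linearly and injectively into $\mathbb F$. Interpolating $\tau$ along each axis, in time $\tilde O(|\tau|)$, gives a $t$-variate polynomial $\hat\tau$ of degree below $d$ in each variable. A NAND gate is the polynomial $1+XY$. Thus each gate $i$ is a polynomial $\Gamma_i$ of total degree at most $\Delta$ in its input wires.

**Evaluating Many Lookups.** We can evaluate $\hat\tau$ at any $k$ points in time $\tilde O(|\tau|+kd^{O(1)})$, where the exponent of $d$ does not depend on $t$. The method is that of Umans (2008), with a remainder tree over $\mathbb F$ so that the first term has no extra factor $d$.

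Let $\omega$ generate $\mathbb F_s^\times$, and consider the ring $\mathbb F[Z]/(Z^{s-1}-\omega)$. In this ring $Z^{s^i}=\omega^iZ$. For a point $(a_0,\dots,a_{t-1})$, interpolate a polynomial $\pi$ of degree below $t$ such that $\pi(\omega^i)^{s^i}=a_i$ for all $i<t$. Then $\pi^{s^i}$ is represented by a polynomial $\pi_i$ of degree below $t$, and $\pi_i(1)=a_i$.

Put $f(Y)=\hat\tau(Y,Y^s,\dots,Y^{s^{t-1}})$, which has degree below $s^t=O(|\tau|)$. The polynomial $\hat\tau(\pi_0,\dots,\pi_{t-1})$ has degree below $s-1$, so it is the reduced representative of $f(\pi)$. Its value at $Z=1$ is the desired evaluation.

To compute $f(\pi)$, first reduce $f$ modulo the characteristic polynomial of multiplication by $\pi$, which has degree $s-1$. One remainder tree does this for all $k$ points in time $\tilde O(s^t+ks)$. All other work takes time $\tilde O(s^{O(1)})$ per point.

**Interpolation from Few Values.** Choose $\mathbb F_2$-subspaces $V\subset V'\subseteq\mathbb F$ of sizes $q$ and $4\Delta q$. For $f\in\mathbb F^V$, let $\hat f$ be its interpolant of degree below $q$. We claim that there is a matrix $H$ with at most $8\Delta q^{0.92}$ rows such that, for each $\zeta\in V'$,
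$$\hat f(\zeta)\text{ is a fixed linear function of }Hf\text{ and at most }q^{0.92}\text{ entries of }f.\tag{7}$$

The argument follows Dvir and Edelman (2019). The vanishing polynomial of $V$ is constant on each coset of $V$, and its derivative is constant on $V$. By Lagrange's formula, each coset $\zeta_0+V$ therefore has a function $\chi:V\to\mathbb F$ with
$$\hat f(\zeta_0+u)=\sum_{v\in V}\chi(u+v)f(v)\qquad(u\in V).$$

Write $\chi$ as a multilinear polynomial in the $\nu$ binary coordinates of $V$. The monomials of degree above $2\nu/3$ vanish except at points with fewer than $\nu/3$ zeros. There are at most $\sum_{i\le\nu/3}\binom\nu i\le q^{0.92}$ such points.

When the remaining monomials are expanded at $u+v$, each term has degree at most $\nu/3$ in $u$ or in $v$. They therefore form a matrix of rank at most $2q^{0.92}$. Stacking row bases of these matrices over the $4\Delta$ cosets gives $H$. All of this is computed in time $(q\Delta)^{O(1)}$.

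**The Proof Polynomials.** Choose disjoint sets $I,J\subset\mathbb F$ of sizes $2q$ and $q^2$. Split the input bits into a batch index, a row index $v\in V$, and a column index $j\in J$. This gives $K/q^3$ batches, which are treated separately.

Within a batch, let $W_i(v,j)$ be the value of wire $i$, and let $\hat W_i(Z,j)$ be the interpolant of $W_i(\cdot,j)$. For each gate $i$, the proof contains

- the *sketches* $y_{i,j}=H\,W_i(\cdot,j)$ for all $j\in J$;
- for each $\beta\in I$, the following polynomial of degree below $\Delta q$:
$$P_{i,\beta}(Z)=\sum_{j\in J}\frac{\Gamma_i\big(\hat W_{i'}(Z,j):i'\text{ feeds }i\big)}{\beta-j}.\tag{8}$$

For $v\in V$ these polynomials satisfy $P_{i,\beta}(v)=\sum_jW_i(v,j)/(\beta-j)$.

**The Checks.** The verifier draws $\zeta\in V'$, $\beta\in I$, and $q$ columns, all uniformly and independently. It runs three checks in each batch.

(a) In each sampled column, it evaluates the circuit on all $q$ rows. It checks that the outputs are $0$ and that the sketches are correct.

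(b) For each gate $i$, it checks that $\sum_jy_{i,j}/(\beta-j)=H\,(P_{i,\beta}(v))_{v\in V}$. For the output gate it also checks that $P_{i,\beta}$ vanishes on $V$.

(c) In each column, it evaluates the circuit on the at most $q^{0.92}$ rows required by (7). Together with the sketches, this gives claimed values $\hat W_i(\zeta,j)$ for all gates. For input wires it computes these values directly: such a wire is constant within a column or is a bit of the row index. It then checks (8) at $Z=\zeta$ for each gate.

The prepared proof of a true claim passes all three checks.

**Soundness.** Consider a batch in which some output is $1$. Call a column *bad* if it contains an output $1$ or an incorrect sketch. If more than $q$ of the $q^2$ columns are bad, check (a) rejects with probability at least $1-(1-1/q)^q>1/2$.

Suppose instead that at most $q$ columns are bad. Let $i$ be the first gate, in topological order, with an incorrect sketch, or the output gate if all sketches are correct. In the first case, choose a coordinate in which some sketch of $i$ is wrong, and let $e_j$ be the error in that coordinate in column $j$. In the second case, choose a row $v$ with an output $1$, and let $e_j=W_i(v,j)$.

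In both cases between $1$ and $q$ of the $e_j$ are nonzero. The rational function $\sum_je_j/(\beta-j)$ is then nonzero and has at most $q-1$ roots. So for more than half of all $\beta\in I$, the true polynomial $P_{i,\beta}$ would fail check (b). For such a $\beta$, either (b) rejects or the supplied polynomial differs from the true one.

The gates feeding $i$ have correct sketches, so check (c) computes the true value $P_{i,\beta}(\zeta)$. Two distinct polynomials of degree below $\Delta q$ disagree on at least $3/4$ of $V'$. The rejection probability is therefore at least $3/8$.

**The Cost.** In each batch, the proof has $O(Q\Delta q^{2.92})$ field elements. The checks take $O(Q\Delta q^{2.92})$ operations, apart from at most $Qq^2$ gate evaluations in (c). The arguments of these evaluations do not depend on their results, so the lookups from all batches can be evaluated together. The total verification time is
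$$\tilde O\big(|\tau|+KQ\Delta^{O(1)}q^{-0.08}\big)+(q\Delta)^{O(1)}.$$

The prover evaluates (8) on all of $V'$ and interpolates. This takes $\tilde O(Q\Delta^{O(1)}q^4)$ operations per batch, and hence $\tilde O(|\tau|+KQ\Delta^{O(1)}q)$ in total, after the same precomputation.

Take $q=\Theta(K^{\gamma'})$ for a sufficiently small constant $\gamma'\le\gamma/2$. Since $\Delta=O(K^{2/t})$, a large constant $t$ makes the factors $\Delta^{O(1)}$ at most $O(q^{0.02})$. The precomputation then takes time $O(\sqrt K)$. The choice $\theta_0=0.02\gamma'$ gives the bounds of Lemma 5. ∎

## Proof Preparation and Verification

We now combine the digests with Lemma 5 to prove the two theorems.

**Preparing and Verifying the Proof.** The proof consists of a digest and a certificate that the digest passes its test. Let $\tau$ list $G$, the tree, and the digest, and encode the pairs $(u,x)$ as inputs, so that $LN\le K<2LN$.

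One test takes at most $D+1$ decodings. Suppose that $U$ and the decoding time are at most $N^\theta$. By the standard simulation of machines by circuits, a lookup circuit of size $N^{O(\theta)}$ outputs $0$ exactly when the test at $(u,x)$ holds. It also outputs $0$ on unused inputs. Both digests have length $O^*(N)$, so Lemma 5 applies once $\theta\le\gamma$ is a sufficiently small constant.

The certificate then has length $O^*(N^{1-\theta})$ and is prepared in time $O^*(N^{1+\gamma})$. Verification takes time $O^*(N^{1-\theta}+\|G\|)$ plus time near-linear in the length of the digest. With three repetitions, a digest that fails its test is rejected with probability above $2/3$.

**Choosing the Parameters.** For Theorem 1, put $T=\lfloor N^{c/\log n}\rfloor$ for a small constant $c\le\theta$. If $T<U^C$, then $N=O^*(N^{1-c/\log n})$. In that case the proof is empty and the verifier computes all tables itself.

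Otherwise $U\le N^\theta$, and by (5) decoding takes time $N^{O(c)}\le N^\theta$. The prover sends two digests of length $O^*(N/T)$, each with its certificate: one for maximization with test (1), and one for summation with test (2). This gives the stated length, preparation time, and verification time.

For Theorem 2, choose $\alpha$ so small that the digest is built in time $O^*(N^{1+\gamma})$ and decoded in time $O^*(N^{\theta/2})$. We may assume that $U$ is at most any fixed positive power of $N$, since otherwise $N=O^*(1)$ and the verifier computes all tables itself. So $U$ and the decoding time are at most $N^\theta$. The prover certifies test (1), and (6) gives the stated bounds.

**Accessing the Result of Inference.** It remains to show that every digest that passes its test, honest or not, is valid.

Under test (1), induction from the leaves gives $\tilde\varphi_u=\varphi_u$ for all $u$. One decoding at the root thus returns $g(v)$ or $g_{\max}(v)$ exactly. This completes the proof of Theorem 2. For maximization, descending from the root and choosing a best state for each eliminated variable gives a maximizer. This proves item 1 of Theorem 1.

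Under test (2), the same induction shows that $\tilde\varphi_u$ is nonnegative and has the same support as $\varphi_u$. Let $x\in\Omega$ encode $v$. If $\tilde\varphi_{\rm root}(x)=0$, then $g(v)=0$. Otherwise we draw a point $x_u$ for every node, from the top down, starting with $x_{\rm root}=x$:

- both children of a product node inherit its point;
- the child $z$ of a sum node $u$ of color $i$ receives $x_u[i:=a]$ with probability $\tilde\varphi_z(x_u[i:=a])/F_u(x_u)$.

The choices at the sum nodes form an assignment $y$ to the eliminated variables. Every $y$ of positive weight can occur. Define
$$\xi(y)=\prod_{u\text{ internal}}\frac{F_u(x_u)}{\tilde\varphi_u(x_u)}.$$
By (2) and the bound $(1+\kappa)^L<2$, we have $1/2\le\xi(y)\le2$.

At each internal node, $F_u(x_u)$ times the probability of the choice made there equals the product of the decoded values at its children. Multiplying over all internal nodes, the decoded values cancel except at the root and the leaves. This gives
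$$\Pr(y)\,\xi(y)\,\tilde\varphi_{\rm root}(x)=\prod_{k=1}^mf_k(v,y).$$

Each draw takes expected time $O^*(N^\gamma)$. Keeping a draw with probability $\xi(y)/2$ yields an exact sample after at most four draws in expectation, which proves item 2. Moreover, $\xi(y)\,\tilde\varphi_{\rm root}(x)$ is an unbiased estimator of $g(v)$ whose values lie within a factor four of one another. By Chebyshev's inequality, the average of $O(\eta^{-2})$ draws satisfies item 3. This completes the proof of Theorem 1.
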